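# A SHORT PROOF OF THE DEDIEU–SHUB THEOREM ON THE NEWTON FLOW OF A POLYTOPE

Claude

*Autonomous unpublished manuscript*

We give a short proof that the Newton vector field of the logarithmic barrier of a compact, strictly feasible polytope has a Lipschitz extension which restricts to the Newton vector field of each face, and whose orbits in the polytope converge to analytic centers of faces. For nondegenerate polytopes the extension is analytic near the polytope, with hyperbolic singularities at these centers. We also show that, without nondegeneracy, the centers remain hyperbolic and the derivative of the field is locally Lipschitz, although a second derivative may fail to exist.

*Keywords*: Linear programming; central path; Newton vector field; weighted least squares; Lipschitz extension.

## 1. Introduction

The subject of this paper is the global description of the central paths of linear programming given in [Dedieu & Shub, 2005]. Let $\mathcal P\subset\mathbb R^n$ be a compact polytope defined by strictly feasible inequalities. Its central paths are the orbits of the Newton vector field $N$ of the logarithmic barrier; see [Anstreicher, 1988; Bayer & Lagarias, 1989]. The result of Dedieu and Shub has two parts. The first, their Corollary 4.1, says that $N$ extends to a locally Lipschitz field on $\mathbb R^n$, that on each face the extension is the Newton field of that face, and that every orbit in $\mathcal P$ tends to the analytic center of a face. We prove this in Theorem 4.1 and Corollary 4.1, with an explicit global Lipschitz constant. The second part, their Theorems 5.1 and 5.2, assumes that exactly $d$ constraints are active on each face of codimension $d$. Then $N$ is analytic near $\mathcal P$, and its derivative at the center of a face is $-\mathrm{id}$ along the face and $+\mathrm{id}$ on a complement. We prove these two theorems under the same numbers.

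The original proof rests on a long cofactor expansion and on a block matrix analysis of limits of scaled projections. We need neither. We regard $N(x)$ as a weighted least squares solution and use its normal equation twice. Differentiating the equation gives a uniform bound for $DN$, so the extension exists and is Lipschitz in one step. Pairing the equation with a vector parallel to a face removes its singular terms and leaves the Newton equation of that face. The bound for $DN$ also fills a gap, since the original proof passes from continuity to the Lipschitz property through an assertion about rational functions which is false in general (Remark 4.1).

Several ingredients are classical, and we include their proofs. Lemma 3.1 goes back to [Jacobi, 1841]; see also [Ben-Tal & Teboulle, 1990]. The uniform bound it implies is due to [Dikin, 1974; Stewart, 1989; Todd, 1990], and Dikin's argument is presented in [Vanderbei & Lagarias, 1990]. For the limit of a central path we use the standard argument; see [McLinden, 1980; Adler & Monteiro, 1991]. The deduction of analyticity from the explicit formula and the computation of the eigenvalue $-1$ follow Dedieu and Shub. The closest work before theirs is [Megiddo & Shub, 1989], where the vector fields of several interior point algorithms are extended differentiably to the closed polyhedron.

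Theorem 5.3 and Sec. 6 are a supplement and are not used in the main proof. They answer the question on the order of smoothness raised in [Dedieu & Shub, 2005, Remark 4.1]. Even for degenerate $\mathcal P$, the field has a locally Lipschitz derivative, with the eigenvalues described above. For a square pyramid it is not twice differentiable.

## 2. The Newton Vector Field Solves a Least Squares Problem

Let $A$ be an $m\times n$ matrix with rows $A_i$, let $b\in\mathbb R^m$, and put
$$s(x)=Ax-b,\qquad \mathcal P=\{x\in\mathbb R^n: s(x)\ge 0\}.$$
Throughout, $\mathcal P$ is compact and some point satisfies all $m$ inequalities strictly. In particular $\operatorname{rank}A=n$, and
$$\Omega=\{x\in\mathbb R^n: s_i(x)\neq0\text{ for all }i\}$$
is open and dense. We write $S=\operatorname{Diag}(s_i)$ and $e=(1,\dots,1)^T$, and often omit the argument $x$. Norms are Euclidean norms and the associated operator norms.

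The barrier $f=\sum_i\ln s_i$ has gradient $g=A^TS^{-1}e$ and Hessian $-A^TS^{-2}A$. Its Newton vector field $N=-(Dg)^{-1}g$ is therefore
$$N=Bs,\qquad B=(A^TS^{-2}A)^{-1}A^TS^{-2}.$$
These rational expressions are defined on all of $\Omega$. They say that $N$ is the least squares solution of $S^{-1}Au=e$. We denote the residual by
$$r=e-S^{-1}AN.$$

**Lemma 2.1.** *On $\Omega$ we have $\|r\|\le\sqrt m$ and*
$$A^TS^{-2}(s-AN)=0.\tag{1}$$

*Proof.* Equation (1) restates $N=Bs$. It shows that $r$ is orthogonal to $S^{-1}AN=e-r$, so $\|r\|\le\|e\|$. ■

Let $F$ be a nonempty face of $\mathcal P$, possibly $\mathcal P$ itself. Let $I$ be the set of all $i$ such that $s_i$ vanishes on $F$, and let $J$ be its complement. This is the regular description of $F$ in the terminology of Dedieu and Shub. The relative interior of $F$ and the vector space parallel to $F$ are
$$\operatorname{ri}F=\{x: s_i=0\ (i\in I),\ s_j>0\ (j\in J)\},\qquad G=\{v: A_iv=0\ (i\in I)\}.$$
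The barrier of the face is $f_F=\sum_{j\in J}\ln s_j$, defined on $\operatorname{ri}F$. It tends to $-\infty$ at the relative boundary, and its second derivative is negative definite on $G$ because $A$ is injective. Thus it has exactly one critical point, the *analytic center* $c_F$.

**Definition 2.1.** For $x\in\operatorname{ri}F$, the Newton vector $N_F(x)$ of the face is the unique $u\in G$ such that
$$Df_F(x)v+D^2f_F(x)(u,v)=\sum_{j\in J}\frac{(A_jv)(s_j-A_ju)}{s_j^2}=0\quad\text{for all }v\in G.\tag{2}$$

The only zero of $N_F$ is $c_F$. A vertex is its own analytic center.

## 3. An Expression for the Field as a Convex Combination

A *basis* is a set $K$ of $n$ indices for which the submatrix $A_K$ with rows $A_i$, $i\in K$, is invertible. Sums and maxima over $K$ range over the bases. Put
$$u_K=A_K^{-1}b_K,\qquad w_K=(\det A_K)^2\prod_{l\notin K}s_l^2,\qquad W=\sum_Kw_K,\qquad\chi=\max_K\|A_K^{-1}\|.$$

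**Lemma 3.1** (Jacobi). *For $x\in\Omega$ and $y\in\mathbb R^m$ we have $By=\sum_K(w_K/W)\,A_K^{-1}y_K$. In particular $\|B\|\le\chi$ and*
$$N(x)=x-\sum_K\frac{w_K(x)}{W(x)}\,u_K.\tag{3}$$

*Proof.* Let $M$ be $A$ with its $j$th column replaced by $y$. Apply Cramer's rule, expand both determinants by the Cauchy–Binet formula, and multiply both by $\prod_ls_l^2$:
$$(By)_j=\frac{\det(A^TS^{-2}M)}{\det(A^TS^{-2}A)}=\sum_K\frac{w_K}{W}\,\frac{\det M_K}{\det A_K}.$$
By Cramer's rule again, the last quotient is $(A_K^{-1}y_K)_j$. The weights $w_K/W$ are positive with sum $1$, which gives the bound. Taking $y=s$ gives (3). ■

## 4. Extension to $\mathbb R^n$ and Restriction to the Faces

**Theorem 4.1.** *The field $N$ extends uniquely from $\Omega$ to a continuous field on $\mathbb R^n$. The extension is Lipschitz with constant*
$$L=1+2\chi\sqrt m\,\max_i\|A_i\|,$$
*and it equals $N_F$ on $\operatorname{ri}F$ for every face $F$ of $\mathcal P$.*

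*Proof.* Fix $v\in\mathbb R^n$, let a prime denote the derivative along $v$, and put $\Delta=S'=\operatorname{Diag}(A_iv)$. Differentiating (1) and using $s-AN=Sr$ gives $A^TS^{-2}(Av-AN'-2\Delta r)=0$, that is,
$$N'=v-2B\Delta r.\tag{4}$$
Since $\|B\|\le\chi$ and $\|r\|\le\sqrt m$, we get $\|DN\|\le L$ on $\Omega$.

The segment joining two points $x,y\in\Omega$ has only finitely many points outside $\Omega$. Along it, $N$ is a rational function of one variable with bounded derivative, so it has no pole there, and $\|N(x)-N(y)\|\le L\|x-y\|$. As $\Omega$ is dense, $N$ has a unique continuous extension, with the same Lipschitz constant.

Now let $x\in\Omega$ tend to $\bar x\in\operatorname{ri}F$. For $i\in I$ we have $A_iN=s_i(1-r_i)\to0$, so $N(\bar x)\in G$. Take the inner product of (1) with any $v\in G$. The terms indexed by $I$ vanish, and the others converge to give (2) at $\bar x$ with $u=N(\bar x)$. Hence $N(\bar x)=N_F(\bar x)$. ■

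**Corollary 4.1.** *The zeros of $N$ in $\mathcal P$ are the analytic centers of the faces, vertices included. An orbit of $N$ starting in $\operatorname{ri}F$ stays there and tends to $c_F$ as $t\to+\infty$. If it is not constant, it tends to the analytic center of a proper face of $F$ as $t\to-\infty$.*

*Proof.* By Theorem 4.1 the zeros are as stated, orbits are unique, and on each face $N$ is the Newton field of that face, viewed as a polytope in its affine hull. So it suffices to treat an initial point $x_0\in\operatorname{Int}\mathcal P$.

For every $c\in\mathbb R^n$, the function $\langle c,x\rangle-f(x)$ is strictly convex and tends to $+\infty$ at $\partial\mathcal P$, so $g(x)=c$ has exactly one solution. As $Dg$ is invertible, $g:\operatorname{Int}\mathcal P\to\mathbb R^n$ is a diffeomorphism. Since $Dg\,N=-g$, the orbit is
$$x(t)=g^{-1}(\exp(-t)\,c),\qquad c=g(x_0).$$
It tends to $g^{-1}(0)=c_{\mathcal P}$ as $t\to+\infty$.

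Suppose $c\ne0$, and let $F$ now be the proper face on which $\langle c,\cdot\rangle$ is minimal. At $x=x(t)$,
$$0\le\exp(-t)\langle c,x-c_F\rangle=\langle g(x),x-c_F\rangle=m-\sum_{j\in J}\frac{s_j(c_F)}{s_j(x)}.$$
Thus $\langle c,x-c_F\rangle\le m\exp(t)$, and $s_j(x)\ge s_j(c_F)/m$ for $j\in J$. So every cluster point of $x(t)$ as $t\to-\infty$ lies in $\operatorname{ri}F$. For $v\in G$ we have $\sum_{j\in J}A_jv/s_j(x)=\exp(-t)\langle c,v\rangle=0$. Hence every such cluster point is critical for $f_F$ and equals $c_F$. By compactness, $x(t)\to c_F$. ■

*Remark 4.1.* In [Dedieu & Shub, 2005] the Lipschitz property is inferred from continuity and rationality alone. These do not suffice. The function $x^2y/(x^2+y^4)$, extended by $0$ at the origin, is continuous on $\mathbb R^2$, but its values at $(y^2,y)$ and $(0,y)$ differ by $|y|/2$.

## 5. Analyticity, Eigenvalues and Smoothness

We call $\mathcal P$, with its given inequalities, *nondegenerate* when $|I|=\operatorname{codim}F$ for every face $F$.

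**Theorem 5.1.** *If $\mathcal P$ is nondegenerate, then for each face the rows $A_i$, $i\in I$, are independent, $W>0$ on $\mathcal P$, and $N$ is real analytic on a neighborhood of $\mathcal P$.*

*Proof.* These rows have rank $\operatorname{codim}G=|I|$, so $I$ is contained in a basis $K$, and $w_K>0$ on $\operatorname{ri}F$. Hence the open set $\{W>0\}$ contains $\mathcal P$. On that set (3) holds by continuity. ■

**Theorem 5.2.** *If $\mathcal P$ is nondegenerate and $F$ is a face of codimension $d$, then $DN(c_F)$ equals $-\mathrm{id}$ on the $(n-d)$-dimensional space $G$ and $+\mathrm{id}$ on a complement of $G$. In particular all the zeros of $N$ in $\mathcal P$ are hyperbolic.*

*Proof.* By (3), $s_i-A_iN=\sum_Kw_K\,s_i(u_K)/W$. If $i\in K$ then $s_i(u_K)=0$, and otherwise $s_i^2$ divides $w_K$. So near $c_F$,
$$s_i-A_iN=O(s_i^2).\tag{5}$$
For $i\in I$ this gives $A_i\,DN(c_F)=A_i$. Hence $Q=\frac12(\mathrm{id}-DN(c_F))$ maps $\mathbb R^n$ into $G$.

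On the other hand, $Df_F+D^2f_F(N,\cdot)=0$ on $\operatorname{ri}F$. Differentiating along $v\in G$ at the zero $c_F$ gives $DN(c_F)v=-v$, that is, $Qv=v$. So $Q$ is a projection onto $G$, and $DN(c_F)=\mathrm{id}-2Q$ is the identity on the complement $\ker Q$. ■

This completes the proof of the result of Dedieu and Shub. One more differentiation deals with degenerate polytopes.

**Theorem 5.3.** *Whether or not $\mathcal P$ is nondegenerate, $N$ is of class $C^1$ on $\mathbb R^n$, $DN$ is Lipschitz on bounded sets, and the conclusion of Theorem 5.2 holds.*

*Proof.* On $\Omega$ put $\lambda=S^{-1}r=S^{-2}(\mathrm{id}-AB)s$. Fix $\bar x\in\mathbb R^n$. Since $\mathrm{id}-AB$ annihilates $s-s(\bar x)=A(x-\bar x)$ and $S^{-2}AB$ is symmetric,
$$\lambda=(\mathrm{id}-AB)^TS^{-2}s(\bar x).$$
Each coordinate $s_i(\bar x)/s_i^2$ is either identically zero or continuous at $\bar x$. Thus $\lambda$ is bounded near $\bar x$, and hence on bounded subsets of $\Omega$. Since $s_i-A_iN=s_i^2\lambda_i$, estimate (5) holds near every point.

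Keep the notation of (4) and put $q=B\Delta r$, so that $N'=v-2q$. Then $S^{-1}Aq=\Pi\Delta\lambda$, where $\Pi=S^{-1}ABS$ is the orthogonal projection onto the image of $S^{-1}A$. Differentiating $Sr=s-AN$ and $A^TS^{-2}(Aq-\Delta r)=0$ gives
$$r'=(2\Pi-\mathrm{id})\Delta\lambda,\qquad q'=B\Delta\bigl(r'+2(\Pi-\mathrm{id})\Delta\lambda\bigr).$$
Therefore
$$N''=2B\Delta\,(3\,\mathrm{id}-4\Pi)\,\Delta\lambda,$$
and by polarization $D^2N$ is bounded on bounded subsets of $\Omega$.

The segment argument of Theorem 4.1, applied in balls, extends $DN$ to a matrix function $E$ on $\mathbb R^n$ which is Lipschitz on bounded sets. The identity
$$N(y)-N(x)=\int_0^1E(x+t(y-x))(y-x)\,dt$$
holds for $x,y\in\Omega$, and so for all $x,y$ by continuity. Thus $DN=E$ everywhere. Finally, the proof of Theorem 5.2 used nondegeneracy only to obtain differentiability and (5). ■

## 6. Example

We show that $N$ need not be twice differentiable. Consider the square pyramid of points $p=(x,y,z)$ with
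$$z\pm x\ge0,\qquad z\pm y\ge0,\qquad 1-z\ge0.$$
Four constraints are active at the apex $p=0$. Put $H=A^TS^{-2}A$. Only the last coordinate of $b$ is nonzero, so
$$N(p)=p-Bb=p-(1-z)^{-2}H^{-1}(0,0,1)^T.$$
The upper left $2\times2$ block of $H$ is diagonal, and its Schur complement is
$$\frac1{(H^{-1})_{33}}=\frac2{x^2+z^2}+\frac2{y^2+z^2}+\frac1{(1-z)^2}.$$
The third component of the field is therefore
$$N_3=z-\frac{\varphi}{(1-z)^2+\varphi}=z-\varphi+O(\|p\|^3),\qquad\varphi=\frac{(x^2+z^2)(y^2+z^2)}{2(x^2+y^2+2z^2)}.$$
The function $\varphi$ is homogeneous of degree two. If $N$ were twice differentiable at the apex, Taylor's formula would make $\varphi$ a quadratic form. But on the plane $z=0$ it vanishes on both axes and is positive elsewhere, which no quadratic form does. So $N$ is not twice differentiable at the apex. In particular, nondegeneracy cannot be dropped from Theorem 5.1.

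## References

- Adler, I. & Monteiro, R. D. C. [1991] "Limiting behavior of the affine scaling continuous trajectories for linear programming problems," *Math. Progr.* **50**, 29–51.
- Anstreicher, K. M. [1988] "Linear programming and the Newton barrier flow," *Math. Progr.* **41**, 367–373.
- Bayer, D. & Lagarias, J. [1989] "The nonlinear geometry of linear programming II: Legendre transform coordinates and central trajectories," *Trans. Amer. Math. Soc.* **314**, 527–581.
- Ben-Tal, A. & Teboulle, M. [1990] "A geometric property of the least squares solution of linear equations," *Linear Algebra Appl.* **139**, 165–170.
- Dedieu, J.-P. & Shub, M. [2005] "Newton flow and interior point methods in linear programming," *Int. J. Bifurcation and Chaos* **15**, 827–839.
- Dikin, I. I. [1974] "On the convergence of an iterative process," *Upravlyaemye Sistemy* **12**, 54–60 (in Russian).
- Jacobi, C. G. J. [1841] "De formatione et proprietatibus determinantium," *J. Reine Angew. Math.* **22**, 285–318.
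- McLinden, L. [1980] "An analogue of Moreau's proximation theorem, with application to the nonlinear complementarity problem," *Pacific J. Math.* **88**, 101–161.
- Megiddo, N. & Shub, M. [1989] "Boundary behavior of interior point algorithms in linear programming," *Math. Oper. Res.* **14**, 97–146.
- Stewart, G. W. [1989] "On scaled projections and pseudoinverses," *Linear Algebra Appl.* **112**, 189–193.
- Todd, M. J. [1990] "A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm," *Oper. Res.* **38**, 1006–1018.
- Vanderbei, R. J. & Lagarias, J. C. [1990] "I. I. Dikin's convergence result for the affine-scaling algorithm," *Contemp. Math.* **114**, 109–119.
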